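# Active Learning at the Tightest Covering Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-budget active learning is often guided by a bound on the nearest-neighbor error that balances *coverage* against *purity*. Coverage can be computed from unlabeled data, whereas estimating purity can require labeling a constant fraction of the pool. The radius that sets the balance is therefore chosen heuristically. We show that the tightest bound can nevertheless be attained, up to a vanishing term and within the same budget. Given $N$ candidate sets of $b$ points, our algorithm *WitnessCover* requests at most $b$ labels in total. Its expected error exceeds the best covering bound, over all candidates and all sample-dependent radii, by at most $8(\ln N/b)^{1/3}$. This holds for every dataset and every labeling, and the rate is minimax optimal. In contrast, every label-free selection rule misses the bound by a constant on some dataset. We also give a polynomial-time version for exponentially large classes of radius functions. Finally, we show that the result fails if the covering bound is replaced by the true error: when the best candidate has accuracy $a$, the accuracy that can be guaranteed is asymptotically exactly $a^2$.

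## 1 Introduction

An active learner with a small budget $b$ must choose its examples before it has a useful model. Yehuda, Dekel, Hacohen and Weinshall [1] base this choice on geometry. They show that the 1-nearest-neighbor (1-NN) classifier on a labeled set $L$ satisfies, for every radius $\delta$,

$$\operatorname{err}(L)\le \big(1-\operatorname{cov}(L,\delta)\big)+\big(1-\pi(\delta)\big).\tag{1}$$

Here $\operatorname{cov}(L,\delta)$ is the mass within distance $\delta$ of $L$, and the purity $\pi(\delta)$ is the mass of points whose $\delta$-ball contains only one class. They identify the joint minimization of (1) over $\delta$ and $L$ as the ideal goal. Their algorithm, *ProbCover*, sets $\delta$ using pseudo-labels and optimizes $L$ alone. They leave open how to choose $\delta$ from real labels, and how to let it vary across samples.

The two obvious approaches fail. The first is to estimate purity. If all $n$ points are within $\delta$ of one another, changing one label moves $\pi(\delta)$ from 1 to 0, so this takes $\Omega(n)$ labels. The second is to validate each candidate cover. But a cover makes no predictions until its centers are labeled, so every candidate draws on the budget that is needed for the final one.

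We show that the ideal goal can be reached without doing either. For a test point $x$, sort the candidates by their distance to $x$. If one of them misclassifies $x$, its center is a *witness* that the ball around $x$ is impure for all farther candidates. The mistakes need not be monotone in this order, but we run a randomized binary search as if they were. On average, the search blames exactly as much candidate weight as actually errs, and it blames only candidates for which it holds a witness (Section 2). A constant number of labels, in expectation, thus gives feedback on all candidates at once.

Section 3 turns this into an algorithm that competes with any $e^{o(b)}$ candidates, and Section 4 proves that it is optimal.

**Relation to prior art.** Several successors of *ProbCover* address its dependence on the radius or the metric. *MaxHerding* [2] replaces balls by a kernel. *DCoM* [3] fits a radius to each labeled point by binary search on model predictions, and [4] uses Fermat distances. To our knowledge, none has a guarantee relative to the best radius. The closest theoretical work is by Kontorovich, Sabato and Urner [5], who actively select the scale of a net. Their guarantee loses a constant factor in the error and logarithmic factors in the number of labels. Ours has leading constant 1 in both, and is not limited to a single scale parameter. Purity also appears as probabilistic Lipschitzness in [6].

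Choosing among active learning strategies has been approached with bandits [7, 8], retraining [9] and influence functions [10]. We know of no earlier equal-budget guarantee on the final error that is logarithmic in the number of strategies. Experts with ordered actions are studied in [11] under monotonicity assumptions on the losses, which we do not make.

We borrow several tools. The cancellation in Lemma 3 is of the kind Ailon and Mohri [12] use to analyze QuickSort with inconsistent comparisons. Random truncation follows [13], the exponent $1/3$ is familiar from prediction with costly feedback [14], and the two kinds of tests in Appendix A follow work on omniprediction [15].

**Summary of contribution**

(i) We determine the minimax regret to the best covering bound among $N$ candidates. It is $\Theta(\min\{1,(\log N/b)^{1/3}\})$ (Theorems 1 and 3).

(ii) We attain the minimum of (1) over all $\delta$ and $L$ up to $\tilde O(b^{-1/3})$, which no label-free rule can do (Corollary 1 and Theorem 3).

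(iii) We learn sample-dependent radii in polynomial time, keeping the greedy factor $1-1/e$ (Theorem 2).

(iv) We show that competing with the true error instead squares the accuracy, and that this is tight (Theorem 4).

## 2 Theoretical Analysis

We first extend (1) to sample-dependent radii. We then analyze the search on which our algorithms rest.

### 2.1 The Covering Bound

**Notations.** Let $X$ be a pool of $n$ points with a metric $d$ and a known distribution $P$, such as the empirical one. Let $f:X\to[k]$ be an arbitrary unknown labeling. A *learner with budget $b\le n$* queries at most $b$ labels, possibly adaptively and at random, and outputs a classifier. It is *label-free* if its queries do not depend on the answers. Error and accuracy are measured under $P$.

For nonempty $L\subseteq X$, let $\operatorname{nn}_L(x)$ be the point of $L$ nearest to $x$, with ties broken by a fixed order on $X$. The fibers of $\operatorname{nn}_L$ are the *cells* of $L$. We say that $L$ *misclassifies* $x$ if $f(\operatorname{nn}_L(x))\ne f(x)$, and write $\operatorname{err}(L)=1-\operatorname{acc}(L)$ for the probability of this event. Define the margin

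$$m(x)=\min\{d(x,y):f(y)\neq f(x)\},\qquad \min\emptyset=\infty .$$

The closed ball of radius $r$ around $x$ is pure exactly when $r<m(x)$.

**Definition 2.1.** For a *radius function* $\rho:X\to[0,\infty)$, let

$$\operatorname{cov}(L,\rho)=P\big(d(x,L)\le\rho(x)\big),\qquad \pi(\rho)=P\big(\rho(x)<m(x)\big),$$

$$\operatorname{bound}(L,\rho)=\big(1-\operatorname{cov}(L,\rho)\big)+\big(1-\pi(\rho)\big).$$

The *covering bound* of $L$ is $\operatorname{bound}(L)=\min_\rho\operatorname{bound}(L,\rho)$.

A constant $\rho\equiv\delta$ gives the right side of (1). Let $\Delta$ be the set of pairwise distances in $X$, including 0. Rounding radii down into $\Delta$ changes none of these quantities.

**Lemma 1.** $\operatorname{err}(L)\le P\big(d(x,L)\ge m(x)\big)=\operatorname{bound}(L)$.

*Proof.* If $L$ misclassifies $x$, then $d(x,L)\ge m(x)$. For any $\rho$, the latter inequality implies $d(x,L)>\rho(x)$ or $\rho(x)\ge m(x)$, so its probability is at most $\operatorname{bound}(L,\rho)$. Equality holds for $\rho=d(\cdot,L)$. ∎

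Labels spent on choosing a set can be recovered by shrinking it.

**Lemma 2 (Trimming).** Let $|L|\le b$ and let $Q<b$ be a nonnegative integer. Without any labels, one can find $L'\subseteq L$ with $|L'|\le b-Q$ and $\operatorname{err}(L')\le\operatorname{err}(L)+Q/b$.

*Proof.* If $|L|>b-Q$, keep the $b-Q$ points with the heaviest cells. The other cells have total mass at most $1-(b-Q)/|L|\le Q/b$, and predictions outside them do not change. ∎

### 2.2 Searching for a Witness

A *candidate* is a nonempty subset of $X$ of size at most $b$. Fix a point $x$ and a distribution $w$ with positive weights on a finite list of candidates.

Sort the candidates by increasing $d(x,L)$. In this order, partition $[0,1)$ into half-open intervals $I_L$ of length $w(L)$. For $u\in I_L$, set

$$r(u)=d(x,L),\qquad \varphi(u)=\mathbb 1[L\text{ misclassifies }x].$$

The function $r$ is nondecreasing, while $\varphi$ is arbitrary. Once $f(x)$ is known, evaluating $\varphi(u)$ costs one label.

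**Definition 2.2 (Witness search).** Start with $[a_0,c_0)=[0,1)$. In step $j$, draw $U$ uniformly from $[a_{j-1},c_{j-1})$ and set

$$[a_j,c_j)=\begin{cases}[a_{j-1},U)&\text{if }\varphi(U)=1,\\ [U,c_{j-1})&\text{if }\varphi(U)=0.\end{cases}$$

**Lemma 3.** For every $j\ge0$:

(a) If $c_j<1$, then $\varphi(c_j)=1$, and hence $r(c_j)\ge m(x)$.

(b) $\mathbb E[c_j-a_j]\le(3/4)^j$ and $\mathbb E[c_j-c_{j+1}]\le\frac12(3/4)^j$.

(c) $\int_0^1\varphi-(3/4)^j\le\mathbb E[1-c_j]\le\int_0^1\varphi$.

*Proof.* The right endpoint moves only to points where $\varphi=1$, which gives (a). When an interval is split at a uniform point, the longer part has expected relative length $3/4$ and the right part has expected relative length $1/2$. This gives (b).

For (c), consider

$$M_j=1-c_j+\int_{a_j}^{c_j}\varphi .$$

Condition on the current interval $[a,c)$. If $\varphi(U)=1$, then $M_j$ increases by $\int_U^c(1-\varphi)$. Otherwise it decreases by $\int_a^U\varphi$. The expected increase and the expected decrease both equal

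$$\frac1{c-a}\iint_{a\le u<u'<c}\varphi(u)\big(1-\varphi(u')\big)\,du\,du'.$$

Thus $\mathbb EM_j=M_0=\int_0^1\varphi$. Since $0\le M_j-(1-c_j)\le c_j-a_j$, claim (c) follows from (b). ∎

The steps of the search matter geometrically less, so we may stop early and reweight. Draw an independent depth $J\ge1$ with $\Pr[J\ge j]=(6/7)^{j-1}$, run $J$ steps, and define

$$Z(u)=\sum_{j=1}^J(7/6)^{j-1}\,\mathbb 1[c_j\le u<c_{j-1}],\qquad \ell(L)=\frac1{w(L)}\int_{I_L}Z.\tag{2}$$

Computing $\ell$ takes at most $1+J$ labels, and $\mathbb E[1+J]=8$.

**Lemma 4.** The losses $\ell(L)$ are nonnegative and satisfy:

(a) $\mathbb E\sum_Lw(L)\ell(L)=\sum_Lw(L)\,\mathbb 1[L\text{ misclassifies }x]$.

(b) $\mathbb E\,\ell(L)\le1$, and $\ell(L)=0$ unless some listed $L'$ with $d(x,L')\le d(x,L)$ misclassifies $x$. In particular, $\mathbb E\,\ell(L)\le\mathbb 1[d(x,L)\ge m(x)]$.

(c) $\mathbb E\sum_Lw(L)\ell(L)^2\le4$.

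*Proof.* Regard the search as running forever, independently of $J$. Averaging over $J$ cancels the weights in (2), so

$$\mathbb EZ(u)=\lim_{j\to\infty}\Pr[c_j\le u]\le1.$$

Integrating over $u$ and applying Lemma 3(c) gives (a). If $Z(u)>0$, then $c_j\le u$ for some $j$, so $\varphi(c_j)=1$ and $r(c_j)\le r(u)$. This gives (b). Finally, the intervals in (2) are disjoint. By Jensen's inequality and Lemma 3(b),

$$\mathbb E\sum_Lw(L)\ell(L)^2\le\mathbb E\int_0^1Z^2=\sum_{j\ge1}(7/6)^{j-1}\,\mathbb E[c_{j-1}-c_j]\le\frac12\sum_{j\ge1}(7/8)^{j-1}=4.\qquad∎$$

**Discussion.** The loss $\ell(L)$ need not estimate either the error of $L$ or its covering bound. What matters is that its mean equals the error for the mixture $w$, and is at most the covering bound for each individual candidate. A regret analysis uses only these two properties and the second moment.

## 3 Method: *WitnessCover*

### 3.1 Main Algorithm

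Let $\mathcal L$ be any list of $N\ge2$ candidates constructed without labels. For example, it may contain the outputs of *ProbCover*, *MaxHerding*, *Coreset* [16] and *TypiClust* [17] under many hyper-parameters and random seeds.

> **Algorithm 1: *WitnessCover***
>
> **Input:** pool $X$, candidates $\mathcal L$, budget $b$.
>
> 1. Set $\varepsilon=(\ln N/b)^{1/3}$, $T=\lceil\varepsilon b/4\rceil$ and $\eta=\sqrt{\ln N/(2T)}$. Let $w_1$ be uniform on $\mathcal L$.
> 2. Draw independent depths $J_1,\dots,J_T$ and let $Q=\sum_t(1+J_t)$. If $Q\ge b$, label one arbitrary point and return it.
> 3. For $t=1,\dots,T$: draw $x_t\sim P$, compute $\ell_t$ by (2) from $(x_t,w_t,J_t)$, and set $w_{t+1}(L)\propto w_t(L)e^{-\eta\ell_t(L)}$.
> 4. Draw $\tilde L$ from $\frac1T\sum_{t\le T}w_t$, and trim it to a set $\hat L$ of at most $b-Q$ points.
> 5. Label $\hat L$ and return it.

**Theorem 1.** *WitnessCover* never requests more than $b$ labels, and for every labeling

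$$\mathbb E\operatorname{err}(\hat L)\le\min_{L\in\mathcal L}\ \min_{\rho}\ \operatorname{bound}(L,\rho)+8\Big(\frac{\ln N}{b}\Big)^{1/3}.$$

*Proof.* The budget holds by construction. For the analysis, define $\tilde L$ by running step 3 and the draw in step 4 even when $Q\ge b$. For nonnegative losses, exponential weights satisfy the standard inequality (see, e.g., [14])

$$\sum_t\langle w_t,\ell_t\rangle\le\sum_t\ell_t(L)+\frac{\ln N}\eta+\frac\eta2\sum_t\langle w_t,\ell_t^2\rangle\qquad\text{for all }L\in\mathcal L.$$

The point $x_t$ and the depth $J_t$ are independent of $w_t$. Take expectations, apply Lemmas 4 and 1, and divide by $T$:

$$\mathbb E\operatorname{err}(\tilde L)\le\operatorname{bound}(L)+\frac{\ln N}{\eta T}+2\eta=\operatorname{bound}(L)+\sqrt{\frac{8\ln N}T}.$$

We always have $\operatorname{err}(\hat L)\le\operatorname{err}(\tilde L)+Q/b$. This is Lemma 2 when $Q<b$, and is trivial otherwise. Since $\mathbb EQ=8T$, the excess over $\operatorname{bound}(L)$ is at most

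$$\sqrt{8\ln N/T}+8T/b\le\sqrt{32}\,\varepsilon+2\varepsilon+8/b.$$

If $\varepsilon\ge1/8$, the theorem is trivial. Otherwise $8/b=8\varepsilon^3/\ln N<0.2\,\varepsilon$, and the total is less than $8\varepsilon$. ∎

The excess does not depend on the pool size, the dimension or the number of classes.

### 3.2 Choosing $\delta$

Let $G_\delta$ be the set of $b$ points that greedy *ProbCover* selects at radius $\delta$.

**Corollary 1.** There is a polynomial-time learner with budget $b$ such that, for every labeling,

$$\mathbb E\operatorname{err}(\hat L)\le\min_{\delta}\operatorname{bound}(G_\delta,\delta)+8\Big(\frac{\ln(b+1)}b\Big)^{1/3}+\frac1b .$$

Without the restriction on running time, the minimum may be taken over all pairs $(L,\delta)$ with $|L|\le b$.

*Proof.* For $j=0,\dots,b$, let $\delta_j$ be the least $\delta\in\Delta$ with $\operatorname{cov}(G_\delta,\delta)\ge j/b$. It exists because the largest distance gives coverage 1. Given any $\delta\in\Delta$, put $j=\lfloor b\operatorname{cov}(G_\delta,\delta)\rfloor$. Then $\delta_j\le\delta$, so $\pi(\delta_j)\ge\pi(\delta)$ and

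$$\operatorname{bound}(G_{\delta_j},\delta_j)\le\operatorname{bound}(G_\delta,\delta)+1/b.$$

Apply Theorem 1 to the $b+1$ sets $G_{\delta_j}$. For the second claim, let $G_\delta$ be a set of maximum coverage. ∎

### 3.3 Sample-Dependent Radii in Polynomial Time

Given a list $\mathcal R$ of radius functions, we can apply Theorem 1 to an optimal cover for each $\rho\in\mathcal R$. This requires enumerating $\mathcal R$ and solving an NP-hard problem [1] for each member. Both can be avoided.

**Definition 3.1.** A list $\mathcal R$ of functions $X\to\Delta$ is *tractable* if $\sum_{\rho\in\mathcal R}\prod_{x\in X}\psi_x(\rho(x))$ can be computed in $\operatorname{poly}(n)$ time for any nonnegative tables $\psi_x$. Time is counted in operations on real numbers.

**Theorem 2.** Let $\mathcal R$ be tractable, with $N=|\mathcal R|\ge2$, and let $b\ge2$. There is a learner with budget $b$ and running time $\operatorname{poly}(n)$ such that, for every labeling,

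$$\mathbb E\operatorname{acc}(\hat L)\ge\Big(1-\frac1e\Big)\max_{\rho\in\mathcal R,\ |L|\le b}\big(1-\operatorname{bound}(L,\rho)\big)-O\Big(\Big(\frac{\log N\,\log b}{b}\Big)^{1/3}\Big).$$

*Proof.* (Sketch; the full proof is in Appendix A.) We maximize a soft coverage greedily, and learn its kernel from witnesses. One test keeps the kernel from overstating the accuracy of the greedy sets. A further test for each $\rho$ keeps it from understating $\pi(\rho)$. ∎

**Example.** Fix a binary hierarchical clustering of $X$. Let $\mathcal R$ list all ways to partition $X$ into at most $K$ clusters of the tree and give each cluster its own radius. Then $N\le K(2n^3)^K$.

Let $W(v,j)$ be the sum in Definition 3.1 for the points under node $v$, with exactly $j$ clusters. Then $W(v,1)=\sum_{\delta\in\Delta}\prod_{x\in v}\psi_x(\delta)$. For $j\ge2$, we have $W(v,j)=0$ at a leaf, and $W(v,j)=\sum_{i=1}^{j-1}W(v',i)W(v'',j-i)$ at a node with children $v',v''$. Hence $\mathcal R$ is tractable. The regions and their radii can therefore be learned together at vanishing cost whenever $K=o(b/\log^2n)$.

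### 3.4 Several Embeddings and Outliers

For $s\ge1$, let $\operatorname{bound}_s(L)$ be the probability that either $L$ misclassifies $x$, or more than $s$ points within distance $d(x,L)$ of $x$ have a label other than $f(x)$. It lies between $\operatorname{err}(L)$ and $\operatorname{bound}(L)$.

**Corollary 2.** (a) If each candidate is evaluated in one of $H$ metrics, the best covering bound is attainable with excess $8(H\ln N/b)^{1/3}$.

(b) In a single metric, $\min_{L\in\mathcal L}\operatorname{bound}_s(L)$ is attainable with excess $O((s\ln N/b)^{1/4})$.

*Proof.* Suppose that in each round the candidates are split into at most $H$ groups. Pick a group with probability equal to its weight $p$. Compute (2) within that group using the conditional weights, divide by $p$, and give loss 0 to all other candidates. Lemma 4(a) still holds, and Lemma 4(b) holds with $L'$ in the group of $L$. The constant in Lemma 4(c) becomes $4H$. The proof of Theorem 1 then applies with $\varepsilon=(H\ln N/b)^{1/3}$ and $\eta=\sqrt{\ln N/(2HT)}$. Grouping by metric gives (a).

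For (b), we may assume $\ln N\le b$. In every round, give each pool point an independent uniform color from $[H]$, and group the candidates by the color of $\operatorname{nn}_L(x_t)$. If $x_t$ is not counted in $\operatorname{bound}_s(L)$, then $L$ can be charged only when one of at most $s$ other points shares that color. The excess is therefore at most $s/H+8(H\ln N/b)^{1/3}$. Take $H=\lceil s^{3/4}(b/\ln N)^{1/4}\rceil$. ∎

## 4 Optimality Results

In this section a learner may use unlimited time and output any classifier.

### 4.1 A Matching Lower Bound

**Theorem 3.** Let $1\le v\le b$ and $k\ge2$ be integers. There are a pool in $\mathbb R$ and $2^v$ pairs $(L_\sigma,\rho_\sigma)$ with $|L_\sigma|=b$, such that every learner with budget $b$ has a labeling on which

$$\mathbb E[\text{error}]\ge\min_\sigma\operatorname{bound}(L_\sigma,\rho_\sigma)+\frac1{48}\Big(\frac vb\Big)^{1/3}-\frac2k .$$

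For $v=1$, both radius functions are constant. In that case every label-free learner has a labeling with excess at least $\frac16-\frac2k$.

*Proof.* (Sketch; the full proof is in Appendix B.) Each of $v$ regions offers small clusters that are surely pure, and clusters of twice the mass that are pure with probability $\frac12\pm\gamma$. Finding the sign requires repeated queries within clusters, and these cover nothing new. ∎

Take $v=\min\{\lfloor\log_2N\rfloor,b\}$ and $k\ge192\,b^{1/3}$. Together with Theorem 1, this shows that the minimax excess over all pools, labelings and lists of $N$ candidates is

$$\Theta\Big(\min\Big\{1,\Big(\frac{\log N}b\Big)^{1/3}\Big\}\Big).$$

In particular, it vanishes exactly when $\log N=o(b)$. The label-free bound applies to every way of choosing a radius or a kernel from the unlabeled pool, including pseudo-labels and the topology of the covering graph.

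### 4.2 Covering Bound vs. True Error

One might hope to compete directly with the most accurate candidate. The next theorem shows exactly how far this is possible. It is proved in Appendix C.

**Theorem 4.** (a) For every pool and every list $\mathcal L$ of $N\ge2$ candidates, some learner with budget $b$ satisfies, for every labeling,

$$\mathbb E[\text{accuracy}]\ge\max_{L\in\mathcal L}\operatorname{acc}(L)^2-O\big((\log N/b)^{1/4}\big).$$

(b) Let $a\in[0,1]$ and $k=b\ge2$. There are a pool in $\mathbb R$ and a list of $b^2$ candidates such that every learner with budget $b$ has a labeling with

$$\max_{L\in\mathcal L}\operatorname{acc}(L)\ge a-\frac1b\qquad\text{and}\qquad\mathbb E[\text{accuracy}]\le a^2+O(1/b).$$

For example, suppose that some candidate is 60% accurate. In general a learner can be sure of only 36% in the limit. If that accuracy is certified by coverage and purity, the learner can be sure of the full 60%.

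## 5 Summary and Discussion

A learner can attain the tightest covering bound among exponentially many covers, although it cannot estimate that bound for even one of them. The optimal excess is of order $(\log N/b)^{1/3}$, and adaptive queries are necessary to make it vanish. The same is impossible for the true error, which gives a new reason to analyze low-budget learning through coverage and purity.

Our guarantees hold in expectation, and the lists in Theorem 1 must be built without labels. We have not optimized constants: Theorem 1 is informative only for $b>512\ln N$, and we make no empirical claims. Three questions remain: (i) whether the factor $(\log b)^{1/3}$ in Corollary 1 and Theorem 2 can be removed; (ii) whether the rate improves for a fixed number of classes, since our lower bounds let $k$ grow with $b$; (iii) whether a constant number of query batches suffices.

# Appendix

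## A Proof of Theorem 2

We use two standard facts.

- **Hedge** [14]. On any sequence of $T$ gain vectors in $[-1,1]^M$, even one chosen adaptively, tuned exponential weights have average gain at least that of the best expert minus $\sqrt{2\ln M/T}$.
- **Greedy** [18]. For a monotone submodular function with $F(\emptyset)=0$, $b$ greedy steps achieve at least $(1-1/e)\max_{|L|\le b}F(L)$.

**Soft coverage.** Let $D=\Delta\cup\{\infty\}$. Given a distribution $\mu_x$ on $D$ for every $x$, define

$$\kappa(x,r)=\Pr_{\tau\sim\mu_x}[r<\tau],\qquad F_\kappa(L)=\mathbb E_x\,\kappa(x,d(x,L)),\qquad F_\kappa(\emptyset)=0.$$

This is the generalized coverage of [2] with a point-dependent kernel. Since $\kappa$ is nonincreasing in $r$, we have $F_\kappa(L)=\mathbb E_x\max_{y\in L}\kappa(x,d(x,y))$, which is monotone and submodular. Treating covered and uncovered points separately gives, for all $L$ and $\rho$,

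$$F_\kappa(L)\ge\mathbb E_x\,\kappa(x,\rho(x))-\big(1-\operatorname{cov}(L,\rho)\big).\tag{3}$$

**The algorithm.** Set

$$J=\lceil4\ln b\rceil,\qquad T=\Big\lceil\Big(\frac b{J+1}\Big)^{2/3}\ln^{1/3}(N+1)\Big\rceil,\qquad S=\lceil2T\ln|D|\rceil,\qquad Q=T(J+1).$$

If $Q\ge b$, the theorem is trivial. Otherwise, run Hedge for $T$ rounds on the experts $\mathcal R\cup\{0\}$. A round with current weights $w$ has three steps.

1. *Propose sets, using no labels.* For every $x$, start a fresh copy of Hedge on $D$. For $s=1,\dots,S$, let $\kappa_s$ be the kernel given by the current distributions of these copies, and let $L_s$ be the greedy set of size $b$ for $F_{\kappa_s}$. Then give copy $x$ the gains
$$h_{s,x}(\tau)=\sum_{\rho\in\mathcal R}w(\rho)\,\mathbb 1[\rho(x)<\tau]-w(0)\,\mathbb 1[d(x,L_s)<\tau].$$

2. *Search.* Draw $x\sim P$. Run $J$ steps of the witness search with uniform weights on $L_1,\dots,L_S$. Set $\tau=r(c_J)$ if $c_J<1$, and $\tau=\infty$ otherwise.

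3. *Update.* Give the outer experts the gains
$$z(\rho)=\mathbb 1[\rho(x)<\tau]-\frac1S\sum_s\kappa_s(x,\rho(x)),$$
$$z(0)=\frac1S\sum_s\Big(\kappa_s(x,d(x,L_s))-\mathbb 1[d(x,L_s)<\tau]\Big).$$

At the end, choose $\tilde L$ uniformly among all $TS$ proposed sets, and let $\tilde\kappa$ be the kernel that produced it. Trim $\tilde L$ to a set $\hat L$ of at most $b-Q$ points, and label $\hat L$.

**No expert gains much.** Let $\mu_{s,x}$ be the distribution of copy $x$ at step $s$. In every round, whatever $x$ and $\tau$ are,

$$\langle w,z\rangle=\frac1S\sum_s\Big(h_{s,x}(\tau)-\mathbb E_{\tau'\sim\mu_{s,x}}h_{s,x}(\tau')\Big)\le\sqrt{\frac{2\ln|D|}S}\le\frac1{\sqrt T}.$$

By the guarantee of the outer Hedge, every outer expert therefore has average gain at most

$$\beta=\frac{1+\sqrt{2\ln(N+1)}}{\sqrt T}.$$

**Consequences.** In each round, $x$ is independent of the proposed sets and kernels. Lemma 3(a) gives $\tau\ge m(x)$, so $\Pr[\rho(x)<\tau]\ge\pi(\rho)$. The bound on the gain of expert $\rho$ yields

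$$\mathbb E\,\mathbb E_x\,\tilde\kappa(x,\rho(x))\ge\pi(\rho)-\beta.\tag{4}$$

The fraction of indices $s$ with $d(x,L_s)<\tau$ is at most $c_J$. By Lemma 3(c), the conditional mean of $c_J$ exceeds the fraction of sets that classify $x$ correctly by at most $(3/4)^J\le1/b$. The bound on the gain of expert 0 yields

$$\mathbb E\operatorname{acc}(\tilde L)\ge\mathbb EF_{\tilde\kappa}(\tilde L)-\beta-1/b.\tag{5}$$

Now fix $\rho\in\mathcal R$ and $|L|\le b$. Combining Lemma 2, (5), the greedy guarantee, (3) and (4), in that order,

$$\mathbb E\operatorname{acc}(\hat L)\ge(1-1/e)\big(1-\operatorname{bound}(L,\rho)\big)-2\beta-\frac{Q+1}b .$$

Our choice of $T$ makes the last two terms $O((\log N\log b/b)^{1/3})$.

**Running time.** Each gain $z(\rho)$ depends on the value of $\rho$ at a single point. The unnormalized weight of $\rho$ thus has the form $\prod_x\psi_x(\rho(x))$. By tractability, we can compute the normalizer, $w(0)$, and each sum $\sum_\rho w(\rho)\mathbb 1[\rho(x)<\tau]$ in polynomial time. The algorithm needs nothing else from $w$, and $T<b\le n$. ∎

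## B Proof of Theorem 3

**The pool.** Place $b$ *light* clusters and $b$ *heavy* clusters on the line, at mutual distances greater than $4k$. A light cluster has $k$ points in an interval of length 1. A heavy cluster has $2k$ points with spacing 2. Let $P$ be uniform on these $n=3bk$ points. Divide the clusters into $v$ blocks, where block $i$ has $s_i$ clusters of each kind, $\sum_is_i=b$, and $s_i\ge b/(2v)$.

For $\sigma\in\{\pm1\}^v$, define the pair $(L_\sigma,\rho_\sigma)$ block by block:

- If $\sigma_i=-1$, use radius 1 and one point from each light cluster.
- If $\sigma_i=+1$, use radius $4k$ and one point from each heavy cluster.

**The labeling.** Fix $\gamma\in(0,\frac12]$ and draw $\sigma$ uniformly. Every light cluster is *clean*. Each heavy cluster of block $i$ is clean with probability $\frac12+\sigma_i\gamma$, independently. A clean cluster receives a single uniform label, and each point of any other cluster receives its own. All these labels are independent.

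Under $\rho_\sigma$, a ball can be impure only in an unclean cluster of a block with $\sigma_i=+1$. Hence

$$\mathbb E\big[1-\operatorname{bound}(L_\sigma,\rho_\sigma)\big]\ge\frac1{3b}\sum_is_i\Big(\frac12+\frac12(1+2\gamma)\Big)=\frac{b+\gamma b}{3b}.\tag{6}$$

**The learner's accuracy.** By averaging, we may assume that the learner is deterministic and never repeats a query. We also tell it whether a heavy cluster is clean when it queries that cluster for the second time. Let $h_i$ count the heavy clusters of block $i$ that are queried at least once, and let $q_i$ count those queried at least twice.

Condition on the transcript and on the status of all clusters. An unqueried point outside the queried clean clusters then has a uniform label. So the expected accuracy is at most the expected mass of the queried clean clusters, plus $1/k+b/n\le2/k$.

At most $b-\sum_i(h_i+q_i)$ light clusters are queried. Given $\sigma$, the event that a cluster is ever queried is independent of its own status. The expected number of queried clean heavy clusters in block $i$ is therefore $\mathbb E[(\frac12+\sigma_i\gamma)h_i]$. It follows that

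$$\mathbb E[\text{accuracy}]\le\frac1{3b}\Big(b-\sum_i\mathbb Eq_i+2\gamma\sum_i\mathbb E[\sigma_ih_i]\Big)+\frac2k.$$

Subtracting this from (6), the expected excess error is at least

$$\frac1{3b}\sum_i\Big(\mathbb Eq_i+\gamma\big(s_i-2\,\mathbb E[\sigma_ih_i]\big)\Big)-\frac2k.\tag{7}$$

For a label-free learner, $\mathbb E[\sigma_ih_i]=0$. Taking $\gamma=\frac12$ gives $\frac16-\frac2k$.

**Adaptive learners.** Take $\gamma=\frac14(v/b)^{1/3}$. Let $\theta_i$ be the total variation distance between the laws of the transcript given $\sigma_i=+1$ and given $\sigma_i=-1$. Since $0\le h_i\le s_i$, we have $2\,\mathbb E[\sigma_ih_i]\le s_i\theta_i$.

Fix the other signs. The first label seen in a cluster is uniform whatever its status, and once the status is known, later labels do not depend on $\sigma$. Only the $q_i$ revealed statuses therefore contribute to the chain rule for KL divergence. In either direction, each contributes

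$$2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.$$

Average over the other signs by convexity, apply Pinsker's inequality in both directions, and average the two bounds. This gives $\theta_i^2\le8\gamma^2\,\mathbb Eq_i$.

Thus either $\mathbb Eq_i\ge1/(32\gamma^2)$ or $\theta_i\le\frac12$. In both cases, summand $i$ of (7) is at least

$$\min\Big\{\frac1{32\gamma^2},\frac{\gamma s_i}2\Big\}\ge\frac1{16}\Big(\frac bv\Big)^{2/3}.$$

So (7) is at least $\frac1{48}(v/b)^{1/3}-\frac2k$. Some labeling has excess at least this average. ∎

## C Proof of Theorem 4

### C.1 Upper Bound

We combine the Cover–Hart argument [19] with collision counting as in [20]. For a candidate $L$ and each of its cells $C$ of positive mass, let

$$g_C=\sum_{y\in[k]}P(f=y\mid C)^2,\qquad \Gamma(L)=\sum_CP(C)\,g_C.$$

Giving each cell the label of one point drawn from $P(\cdot\mid C)$ yields expected accuracy $\Gamma(L)$. Moreover, $g_C$ is at least the square of the accuracy of $L$ on $C$. Jensen's inequality then gives $\Gamma(L)\ge\operatorname{acc}(L)^2$. It remains to estimate $\Gamma$ for all candidates from one small sample.

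Let $\gamma=(\ln(2N)/b)^{1/4}$, which we may assume is at most 1, and let $\lambda=\gamma b$. Draw $Q\sim\operatorname{Poisson}(\lambda)$ independent pairs $(x,u)$ from $P\times\operatorname{Unif}[0,1)$, and query each $x$.

For a fixed $L$, cut each $C\times[0,1)$ along the second coordinate into $\lceil bP(C)\rceil$ slabs of equal mass. There are at most $2b$ slabs, each of mass at most $1/b$. Discard those of mass below $\gamma/b$, whose total mass is at most $2\gamma$.

For a remaining slab of mass $p$ in cell $C$, let $Y$ indicate that it contains exactly two samples and that their labels agree. Then $\mathbb EY=e^{-\lambda p}(\lambda p)^2g_C/2$. Define

$$\hat\Gamma(L)=\sum_{\text{slabs}}\frac{2e^{\lambda p}}{\lambda^2p}\,Y.$$

Each summand has mean $pg_C$, so $|\mathbb E\hat\Gamma(L)-\Gamma(L)|\le2\gamma$. The summands are independent by Poisson sampling. Since $\lambda p\le1$, each lies in $[0,A]$ with $A=2e/(\gamma^3b)$ and has second moment at most $2e/\lambda^2$. The total variance is thus at most $V=4e/(\gamma^2b)$. The maximal form of Bernstein's inequality gives

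$$\mathbb E\max_{L\in\mathcal L}\big|\hat\Gamma(L)-\mathbb E\hat\Gamma(L)\big|\le\sqrt{2V\ln(2N)}+\frac A3\ln(2N)=O(\gamma).$$

Choose the candidate that maximizes $\hat\Gamma$. Label its $b-Q$ heaviest cells, or all of them if there are fewer, using one fresh random point per cell. If $Q\ge b$, make no queries at all. As in Lemma 2, the loss from the budget is at most $Q/b$, which has mean $\gamma$. The expected accuracy is therefore at least $\max_L\Gamma(L)-O(\gamma)$. ∎

### C.2 Lower Bound

Take $b$ clusters of $N=b^2$ points each, with the uniform distribution and with gaps larger than their diameters. Candidate $L_i$ consists of the $i$-th point of every cluster.

Define a random labeling $f_0$ as follows. Cluster $j$ has an independent uniform label $y_j$. Each of its points is independently *faithful* with probability $a$, in which case it receives $y_j$. Every other point receives an independent uniform label.

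Consider a learner that runs on $f_0$ and is also told which queried points are faithful. In expectation it finds a faithful point in at most $ab$ clusters. In those clusters, it predicts an unqueried point correctly with probability at most $a+1/k$. Elsewhere the probability is $1/k$. The queried points have mass at most $1/N$, so its expected accuracy is at most $a^2+1/k+1/N$.

Now draw $i^*\in[N]$ uniformly and independently. Obtain $f$ from $f_0$ by giving each point of $L_{i^*}$ the label $y_j$ of its cluster. The runs on $f$ and $f_0$ coincide unless the latter queries a point of $L_{i^*}$, which has probability at most $b/N$. The two labelings differ on mass at most $1/N$. Hence the expected accuracy on $f$ is at most

$$a^2+\frac1k+\frac{b+2}N=a^2+O(1/b).$$

On the other hand, $\operatorname{acc}(L_{i^*})$ under $f$ is at least the fraction of faithful points among all $b^3$ points. By Chebyshev's inequality, this fraction is at least $a-1/b$ with probability at least $1-1/(4b)$. Conditioned on that event, the learner's expected accuracy is still at most $a^2+O(1/b)$. Some labeling therefore satisfies both inequalities. ∎
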